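# Dimension-free evaluation complexity for unconstrained CVaR stationarity of bounded blackboxes under Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** The cost of blackbox optimization usually grows at least linearly with the number $n$ of design variables. This paper shows that this growth can be avoided when seeking a stationary point of the Conditional Value-at-Risk ($\mathrm{CVaR}_\alpha$) of a bounded measurable function whose variables carry Gaussian noise. No continuity, sparsity or low-rank structure is assumed. On $\mathbb R^n$, a new stochastic approximation algorithm reaches a stationarity residual $\varepsilon$, in root mean square, with $\tilde O(\alpha^{-1}\varepsilon^{-5})$ expected evaluations. This bound does not depend on $n$. On a box that contains a cube of fixed side, the cost is $\tilde O(\alpha^{-1}(\varepsilon^{-7}+\varepsilon^{-5}\log 2n))$, and the limit points of increasingly accurate runs are almost surely stationary. Finally, suppose that the output on $\mathbb R^n$ must lie within $r\sqrt n$ noise standard deviations of the nominal design. For small $\varepsilon$, $r\le\varepsilon/\log^2(5/(\alpha\varepsilon))$ and $n\gtrsim(r\varepsilon)^{-2}$, the optimal number of evaluations is $\Theta(\alpha^{-1}r^{-2}\varepsilon^{-4})$.

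**Keywords:** Risk-averse optimization, Conditional Value-at-Risk, stochastic approximation, derivative-free optimization, evaluation complexity

## 1 Introduction

A manufactured design never coincides with its nominal specification. The Conditional Value-at-Risk [17] accounts for this by averaging the worst fraction $\alpha$ of the outcomes. When the outcomes come from a simulation, the objective may be discontinuous and each evaluation is expensive. The growth of the number of evaluations with the number $n$ of variables is then a central concern.

Audet, Bigeon, Couderc and Kokkolaras [2] use the noise on the variables to smooth this problem. Their Theorem 1 states that the limit points of their ROSA algorithm on a box are almost surely stationary, provided that the output has a continuous distribution function. An iteration of ROSA needs two evaluations in any dimension, but no bound is given on the number of iterations. The same authors later treated risk constraints [3].

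Finite budgets have been studied in related settings. Rates for CVaR are available with gradient access [18], or from function values for convex Lipschitz losses [21]. For discontinuous risk-neutral objectives, Andrieu et al. [1] prove almost sure convergence of smoothing schemes, and Miasojedow and Zakrzewski [12] give finite-time bounds whose constants grow polynomially with $n$. Random gradient estimators [6, 14] have a second moment of order $n$, which leads to $O(n\varepsilon^{-4})$ evaluations for smooth stochastic problems. A linear factor is also attained for Lipschitz objectives [8], and it is unavoidable in both classes [22]. Smaller factors have been obtained under additional structure, such as a Hessian of small trace [10, 15, 23].

This paper shows that Gaussian noise on the variables of a bounded function is already enough structure. Normalize the noise to unit variance and the function values to $[0,1]$, and let $\ell=\log(5/(\alpha\varepsilon))$. There are three contributions.

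1. On $\mathbb R^n$, a root mean square residual $\varepsilon$ is reached with $O(\ell^2\alpha^{-1}\varepsilon^{-5})$ expected evaluations, for every measurable function. To our knowledge, no bound independent of $n$ was known for this problem, even for $\alpha=1$.
2. On a box containing a cube of fixed side, the cost is logarithmic in $n$. The almost sure conclusion of [2] is obtained as well, without continuity of the output distribution.
3. On $\mathbb R^n$, the cost is determined up to a constant factor when the output must stay within distance $r\sqrt n$ of the nominal design, for $\varepsilon\le1/200$, $r\le\varepsilon/\ell^2$ and $n\gtrsim(r\varepsilon)^{-2}$.

These results concern a new algorithm and untruncated Gaussian noise. The truncated noise of [2] is covered only approximately, in Remark 1.

Several ingredients are borrowed. The update has the form of a preconditioned Crank–Nicolson proposal [4]. Logarithms of Gaussian averages serve as objectives in [1], and the positive part is smoothed in [9, 18]. The key estimate combines the Maurey–Pisier rotation [16] with a PAC-Bayesian change of measure [11]. In property testing, Gaussian smoothing has already led to query bounds free of the dimension [5].

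Section 2 states the problem and derives its structural properties. Section 3 presents the algorithm, and Section 4 proves its convergence. Section 5 gives the lower bound, and Section 6 concludes.

## 2 Conditional Value-at-Risk under Gaussian uncertainty

This section defines the stationarity measure and establishes three estimates in which $n$ does not appear.

### 2.1 The formulation of the problem

**Assumption 1.** The uncertainties satisfy the following.

a. The noise $\xi$ on the variables has law $\gamma=\mathcal N(0,I_n)$ and is independent of the noise $\xi_p$ on the parameters.

b. An evaluation at a chosen point $y\in\mathbb R^n$ returns $f(y,\xi_p)$ for a fresh, unobserved copy of $\xi_p$.

**Assumption 2.** The function $f$ is jointly measurable with values in $[0,1]$. The set $\mathcal X$ is a product of closed intervals, possibly $\mathbb R^n$, with the nominal design $0$ in its interior.

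Other known variances and known bounds on $f$ reduce to these by scaling. Both assumptions hold throughout. With $Z_x=f(x+\xi,\xi_p)$, the problem is

$$\min_{x\in\mathcal X}\mathrm{CVaR}_\alpha(Z_x),\qquad \mathrm{CVaR}_\alpha(Z_x)=\min_{t\in\mathbb R}\rho(x,t),\qquad \rho(x,t)=t+\tfrac1\alpha\mathbb E(Z_x-t)_+,$$

where $\alpha\in(0,1]$. This $\rho$ is the function $\rho_\alpha$ of [2]. It is smooth in $x$ and convex in $t$, with

$$\nabla_x\rho=\tfrac1\alpha\mathbb E[(Z_x-t)_+\,\xi],\qquad \partial_t\rho=\Big[1-\tfrac1\alpha\mathbb P(Z_x\ge t),\ 1-\tfrac1\alpha\mathbb P(Z_x>t)\Big].\tag{1}$$

Let $N_{\mathcal X}$ be the normal cone and $|\cdot|$ the Euclidean norm. The *residual* of $x\in\mathcal X$ is

$$S(x)=\inf_{t\in\mathbb R}\max\big\{\operatorname{dist}(-\nabla_x\rho(x,t),N_{\mathcal X}(x)),\ \operatorname{dist}(0,\partial_t\rho(x,t))\big\}.$$

**Proposition 1.** *The infimum is attained in $[0,1]$, $S\le1$, and $S$ is lower semicontinuous. In particular, $S(x)=0$ if and only if $(x,t)$ is a stationary point of $\rho$ on $\mathcal X\times\mathbb R$ for some $t$.*

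**Proof.** Replacing $t<0$ by $0$, or $t>1$ by $1$, leaves the gradient in (1) unchanged and can only enlarge the interval. At $t=1$ the gradient vanishes and the interval contains $1$. The minimized expression is lower semicontinuous in $(x,t)$, because $\nabla_x\rho$ is continuous and $N_{\mathcal X}$ and $\partial_t\rho$ have closed graphs. Compactness of $[0,1]$ gives the claims. □

### 2.2 Structural properties of Gaussian averages

Three classical facts are used, where KL denotes relative entropy.

- **Entropy inequality.** For probability measures $\nu$ and $\mu$, $\mathbb E_\nu G\le \mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^G$.
- **Transport inequality [19].** A law $\nu$ on $\mathbb R^n$ has a coupling with $\gamma$ whose mean squared distance is at most $2\,\mathrm{KL}(\nu\|\gamma)$.
- **Mehler's formula and hypercontractivity [13].** Let $q=\sum_jq_j$ be the decomposition of $q\in L^2(\gamma)$ by Hermite degree. If $\xi,\xi'$ are jointly Gaussian standard vectors with cross-covariance $sI$, then $\mathbb E[q(\xi)q(\xi')]=\sum_js^j\|q_j\|_2^2$. For $s\in[0,1]$, this is at most $\|q\|_{1+s}^2$.

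In this subsection, $\ell\ge1$ and $H:\mathbb R^n\to[1,e^\ell]$ is measurable. Write

$$P_\tau H(x)=\mathbb EH(x+\sqrt\tau\,\xi),\qquad \Psi=\log P_1H,\qquad q_x=\frac{H(x+\cdot)}{P_1H(x)}.$$

Let $\zeta$ be a random vector with density $q_x$ with respect to $\gamma$.

**Proposition 2.** *The following hold.*

a. *$\mathbb E\zeta=\nabla\Psi(x)$, and $\zeta$ can be coupled with $\zeta'\sim\gamma$ so that $\mathbb E|\zeta-\zeta'|^2\le2\ell$.*

b. *$|\nabla\log P_\tau H|\le\sqrt{2\ell/\tau}$ for every $\tau>0$.*

c. *$-I\preceq\nabla^2\Psi\preceq5\ell I$.*

**Proof.** Differentiating the Gaussian kernel gives $\nabla\Psi=\mathbb E\zeta$ and $\nabla^2\Psi=\operatorname{Cov}\zeta-I$. Since $q_x\le e^\ell$, the law of $\zeta$ has relative entropy at most $\ell$, and the transport inequality gives (a). Then $|\mathbb E\zeta|=|\mathbb E(\zeta-\zeta')|\le\sqrt{2\ell}$, and (b) follows by scaling. For a unit vector $e$, the entropy inequality gives $\frac14\mathbb E\langle e,\zeta\rangle^2\le\ell+\log\sqrt2$, which implies (c). □

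A step $-\eta\zeta$ has length about $\eta\sqrt n$, so a Taylor bound would introduce a factor $n$. The next result avoids this by counting the step as part of the noise.

**Proposition 3.** *If $0<\eta\le1/(2\ell)$, then*

$$\mathbb E\log P_{1-\eta^2}H(x-\eta\zeta)\le\Psi(x)-\eta|\nabla\Psi(x)|^2+11\ell^2\eta^2.$$

**Proof.** Let $q=q_x$ and $\xi'=-\eta\xi+\sqrt{1-\eta^2}\,\xi''$, with $\xi''\sim\gamma$ independent of $\xi$. Then

$$\frac{\mathbb EP_{1-\eta^2}H(x-\eta\zeta)}{P_1H(x)}=\mathbb E[q(\xi)q(\xi')]=1-\eta|\nabla\Psi(x)|^2+\sum_{j\ge2}(-\eta)^j\|q_j\|_2^2.$$

Take $s=1/(2\ell)$. Since $\mathbb E_\gamma q^{1+s}\le e^{\ell s}$, we have $\|q\|_{1+s}^2\le e$. The last sum is therefore at most $(\eta/s)^2e\le11\ell^2\eta^2$. Jensen's inequality and $\log(1+y)\le y$ complete the proof. □

It remains to restore the missing variance $\eta^2$. This costs little if $x$ is contracted at the same time and is close to a Gaussian vector. For $r\in(0,1]$, set

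$$\beta=\sqrt{1+\eta^2/r^2},\qquad \Delta(x)=\Psi(x)-\log P_{1-\eta^2}H(\beta x).$$

**Proposition 4.** *Let $0<\eta\le r/3$. Let $(H_t)_{t\in\mathcal T}$ be a finite family of measurable functions with values in $[1,e^\ell]$, with corresponding $\Psi_t$ and $\Delta_t$. Let $(g,a,t)$ have any joint law such that $g\sim\mathcal N(0,r^2I)$, $\mathbb E|a|^2\le A^2$ and $t\in\mathcal T$. Then $x=g+a$ satisfies*

$$\mathbb E(\Delta_t(x))_+\le\frac{\eta^2}{2r^2}\mathbb E\big[|a|\,|\nabla\Psi_t(x)|\big]+\frac{\eta^4A^2}{8r^4}+\frac{6\eta^2}{r}\sqrt{\ell\big(2\ell+8A^2+\log(1+|\mathcal T|)\big)}.\tag{2}$$

**Proof.** Put $b=\beta a$, so that $|b|^2\le2|a|^2$. By Proposition 2(c),

$$\Psi_t(x)-\Psi_t(g+b)\le(\beta-1)|a|\,|\nabla\Psi_t(x)|+\tfrac12(\beta-1)^2|a|^2.$$

Since $\beta-1\le\eta^2/(2r^2)$, this accounts for the first two terms of (2). The remaining part of $\Delta_t(x)$ is

$$J=\Psi_t(g+b)-\log P_{1-\eta^2}H_t(\beta g+b).$$

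*Rotation.* Let $\xi\sim\gamma$ be independent of $g$. Set $\omega^2=r^2+1/4$ and

$$Y(\phi)=\omega\big(r^{-1}g\sin\phi+\xi\cos\phi\big).$$

Choose $\phi_0,\phi_1\in(0,\pi/2)$ with $\omega\sin\phi_0=r$ and $\omega\sin\phi_1=\beta r$. Then

$$Y(\phi_0)=g+\tfrac12\xi,\qquad Y(\phi_1)=\beta g+\sqrt{\tfrac14-\eta^2}\,\xi,\qquad \omega(\phi_1-\phi_0)\le\frac{\omega(\beta-1)r}{\sqrt{1/4-\eta^2}}\le\frac{2\eta^2}r.$$

For deterministic $t\in\mathcal T$ and $y\in\mathbb R^n$, define $\psi_t=\log P_{1/2}H_t$ and

$$\Gamma_t=\psi_t(Y(\phi_0)+y)-\psi_t(Y(\phi_1)+y)=-\int_{\phi_0}^{\phi_1}\langle\nabla\psi_t(Y(\phi)+y),Y'(\phi)\rangle\,d\phi.$$

The derivative $Y'(\phi)$ has law $\mathcal N(0,\omega^2I)$ and is independent of $Y(\phi)$. Also, $|\nabla\psi_t|\le2\sqrt\ell$. Jensen's inequality in $\phi$ thus gives, for $\lambda>0$,

$$\mathbb E_{g,\xi}\,e^{\lambda\Gamma_t}\le\exp(8\ell\lambda^2\eta^4/r^2).\tag{3}$$

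*Change of measure.* Now fix the values of $g$, $b$ and $t$. Let $\nu_b=\gamma\otimes\mathcal N(b,I/4)$ be a law for $(\xi,y)$. Adding variances shows that

$$J=\log\mathbb E_{\nu_b}e^{\psi_t(Y(\phi_0)+y)}-\log\mathbb E_{\nu_b}e^{\psi_t(Y(\phi_1)+y)}.$$

Let $\tilde\nu$ be the probability measure whose density with respect to $\nu_b$ is proportional to $e^{\psi_t(Y(\phi_0)+y)}$. This density is at most $e^\ell$, and

$$J=-\log\mathbb E_{\tilde\nu}e^{-\Gamma_t}\le\mathbb E_{\tilde\nu}\Gamma_t.$$

We have $\log(d\nu_b/d\nu_0)=2|b|^2+4\langle b,y-b\rangle$. The entropy inequality relative to $\nu_b$ gives $\mathbb E_{\tilde\nu}\,4\langle b,y-b\rangle\le\ell+2|b|^2$. Hence $\mathrm{KL}(\tilde\nu\|\nu_0)\le2\ell+4|b|^2$. The entropy inequality relative to $\nu_0$ now yields

$$\lambda J_+\le2\ell+8|a|^2+\Lambda(g),\qquad \Lambda(g)=\log\Big(1+\sum_{t'\in\mathcal T}\mathbb E_{\nu_0}e^{\lambda\Gamma_{t'}}\Big).$$

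This holds for all values of $(g,a,t)$, and $\Lambda$ depends on $g$ alone. By (3) and Jensen's inequality,

$$\mathbb E\Lambda(g)\le\log(1+|\mathcal T|)+8\ell\lambda^2\eta^4/r^2.$$

Taking expectations and minimizing over $\lambda$ bounds $\mathbb EJ_+$ by the last term of (2). □

## 3 Stochastic approximation with contracted steps

This section presents an algorithm built on Propositions 3 and 4 and discusses its cost per iteration.

### 3.1 The algorithm

The inputs are an accuracy $\varepsilon\in(0,1]$, a spread $r\in(0,1]$ and a step size $\eta$ such that $1/\eta$ is an integer. Set

$$\ell=\log\frac5{\alpha\varepsilon},\qquad\delta=\frac\varepsilon{\ell^{3/2}},\qquad K=\Big\lceil\frac1{\eta\varepsilon^2}\Big\rceil,\qquad\beta=\sqrt{1+\eta^2/r^2}.$$

The positive part and the constraint are replaced by

$$h(s)=\begin{cases}s+\delta,&s\ge0,\\ \delta e^{s/\delta},&s<0,\end{cases}\qquad\qquad R(x)=\frac{\operatorname{dist}(x,\mathcal X)^2}{2\delta}.$$

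If $\Pi$ is the projection onto $\mathcal X$, then $\nabla R(x)=(x-\Pi x)/\delta$.

**Algorithm 1.** Draw $g_0\sim\mathcal N(0,r^2I)$, and set $x_0=\Pi g_0$ and $t_0=2$. For $k=0,\dots,K-1$, perform one of the following steps, chosen uniformly and independently of the past. A variable that is not updated keeps its value.

- **Level step.** Repeat the following trial until a sign $s$ is fixed. With probability $\alpha/(1+\alpha)$, fix $s=-1$. Otherwise draw $\xi\sim\gamma$, evaluate $Z=f(x_k+\xi,\xi_p)$, and fix $s=+1$ with probability $h'(Z-t_k)$. Then let $t_{k+1}$ be the projection of $t_k+s\eta$ onto $[0,2]$.
- **Design step.** Draw $\zeta\sim\gamma$, evaluate $Z=f(x_k+\zeta,\xi_p)$, and accept $\zeta$ with probability $\frac15\big(\alpha(1+t_k)+h(Z-t_k)\big)$. Repeat until acceptance, then set
$$x_{k+1}=(x_k-\eta\zeta)/\beta.$$
- **Penalty step.** Set $x_{k+1}=x_k-\eta\nabla R(x_k)$.

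Return $\hat x=\Pi x_{\hat k}$, where $\hat k$ is drawn independently and uniformly from $\{0,\dots,K-1\}$.

### 3.2 Practical considerations

A level step uses at most $1/\alpha$ evaluations on average. In a design step, the acceptance probability lies in $[\alpha/5,1]$, so at most $5/\alpha$ evaluations are used on average. A penalty step uses none. The expected total is therefore at most

$$2K/\alpha.\tag{4}$$

Like ROSA, the method never computes an empirical quantile. The arithmetic work per trial or update is $O(n)$, so the independence from $n$ concerns only the number of evaluations.

## 4 Convergence analysis

This section bounds the residual of the output of Algorithm 1.

### 4.1 Assumptions

Let $c_0\le1/12$ be a small universal constant, fixed in the proof of Proposition 5. The letter $C$ denotes universal constants that may change from line to line. Until $c_0$ is fixed, they do not depend on it.

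**Assumption 3.** One of the following holds.

a. $\mathcal X=\mathbb R^n$, $r\in(0,1]$, and $\eta\le c_0\min\{r^2\varepsilon^2,\ r\varepsilon^3/\ell^2\}$.

b. $\mathcal X\supseteq[-w,w]^n$ for some $w\in(0,1]$, $r=w/\sqrt{32\log2n}$, and $\eta\le c_0\ell^{-3}\min\{r^2\varepsilon^3,\ w^2\varepsilon^5\}$.

The bound on $\eta$ in (b) implies the one in (a). In both cases $\eta\le\delta/12$, $\eta\le r/(12\ell^2)$ and $K\eta\le2/\varepsilon^2$.

The levels $t_k$ belong to $\mathcal T=\{0,\eta,\dots,2\}$. For $t\in[0,2]$, define

$$H_t(y)=1+t+\tfrac1\alpha\mathbb E_{\xi_p}h(f(y,\xi_p)-t)\in[1,5/\alpha]\subseteq[1,e^\ell].$$

Section 2.2 applies to these functions. The vector accepted in a design step has density $q_{x_k}$ for $H=H_{t_k}$. Introduce the following functions of $(x,t)$:

$$U=\Psi_t+R,\qquad v=\nabla\Psi_t,\qquad u=v+\nabla R,\qquad m=\tfrac1\alpha\mathbb Eh'(Z_x-t),\qquad z=\frac{m-1}{m+1}.$$

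A subscript $k$ denotes the value at $(x_k,t_k)$. The inequality $h\le2h'$ on $(-\infty,1]$ and Proposition 2(b) give

$$1\le P_1H_t\le3(1+m),\qquad|\nabla R|^2\le2|u|^2+4\ell.\tag{5}$$

The quantity to be bounded is

$$D=\eta\sum_{k<K}\mathbb E\big(|u_k|^2+z_k^2\big).$$

It is finite because every iterate has a finite second moment.

### 4.2 Analysis

The argument has the following parts.

- Lemma 1 shows that the level step is a descent step.
- Lemma 2 shows that $x_k$ stays close to an exactly Gaussian vector.
- Lemma 3 controls the penalty.
- Proposition 5 combines these results to bound $D$.
- Lemma 4 relates $u$ and $z$ to the residual $S$.

**Lemma 1.** *A level step from $(x,t)$ to $(x,t^+)$ satisfies*

$$\mathbb EU(x,t^+)\le U(x,t)-\eta z^2/6+3\eta^2/\delta.$$

**Proof.** Let $F(t)=1+t+\frac1\alpha\mathbb Eh(Z_x-t)$ for $t\in\mathbb R$, so that $F'=1-m$. For $t\le0$ we have $m=1/\alpha\ge1$. For $t\ge2$ we have $m\le e^{-1/\delta}/\alpha\le1$. Projecting onto $[0,2]$ therefore does not increase $F$.

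Since $0\le h''\le h'/\delta$ almost everywhere, $F''\le e^{\eta/\delta}m/\delta\le2m/\delta$ on $[t-\eta,t+\eta]$, where $m=m(x,t)$. The sign equals $+1$ with probability $m/(1+m)$, so its mean is $z$. Thus

$$\mathbb EF(t^+)-F(t)\le-\eta(1+m)z^2+\frac{\eta^2m}\delta\le-\frac\eta2(1+m)z^2+\frac{3\eta^2}\delta.$$

The second inequality uses $m\le3+(1+m)z^2$ and $\eta\le\delta/2$. The claim follows from (5) and $\log F(t^+)-\log F(t)\le(F(t^+)-F(t))/F(t)$. □

**Lemma 2.** *On a suitable probability space, $x_k=g_k+a_k$ with $g_k\sim\mathcal N(0,r^2I)$ and*

$$A^2:=\max_{k\le K}\mathbb E|a_k|^2\le C(1+D)/\varepsilon^2.$$

**Proof.** At a design step, couple $\zeta$ with $\zeta'$ as in Proposition 2(a), conditionally on the whole past. Optimal quadratic couplings can be selected measurably in $(x_k,t_k)$ [20, Corollary 5.22]. The vector $\zeta'$ is then standard Gaussian and independent of the past. Set $g_{k+1}=(g_k-\eta\zeta')/\beta$ at a design step and $g_{k+1}=g_k$ otherwise. Since $(r^2+\eta^2)/\beta^2=r^2$ and the type of step is independent of the past, every $g_k$ has law $\mathcal N(0,r^2I)$.

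Let $a_k=x_k-g_k$. In case (a), $a_0=0$. In case (b), the Gaussian tail bound gives $\mathbb E|a_0|^2\le4nr^2e^{-w^2/(2r^2)}\le1$.

A design step maps $a_k$ to $(a_k-\eta(\zeta-\zeta'))/\beta$. Here $\zeta-\zeta'$ has conditional mean $v_k$ and conditional second moment at most $2\ell$. A penalty step maps $a_k$ to $a_k-\eta\nabla R(x_k)$. Averaging over the three types and using (5),

$$\mathbb E|a_{k+1}|^2\le\mathbb E|a_k|^2-\tfrac{2\eta}3\mathbb E\langle a_k,u_k\rangle+\eta^2\big(2\ell+\mathbb E|u_k|^2\big).$$

The Cauchy–Schwarz inequality gives

$$\eta\sum_{k<K}\mathbb E\big[|a_k||u_k|\big]\le A\sqrt{K\eta D}.\tag{6}$$

Hence $A^2\le1+A\sqrt{K\eta D}+2\ell K\eta^2+\eta D$. The claim follows from $K\eta\le2/\varepsilon^2$ and $\ell\eta\le1$. □

**Lemma 3.** *Under Assumption 3(b), let $I(x)=\{i:|x^{(i)}|>w/2\}$, where $x^{(i)}$ is the $i$-th coordinate. A design step from $(x,t)$ satisfies*

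$$\mathbb ER(x^+)\le R(x)-\eta\langle\nabla R,v\rangle+\frac{\eta^2}\delta\big(|I(x)|+3\ell\big).$$

*A penalty step satisfies*

$$U(x^+,t)\le U(x,t)-\eta\langle u,\nabla R\rangle+\frac{6\eta^2}\delta\big(|u|^2+2\ell\big).$$

*Moreover, $\mathbb E|I(x_k)|\le16A^2/w^2+1$.*

**Proof.** The function $R$ is convex and nonnegative with $R(0)=0$. A design step therefore satisfies $R(x^+)\le R(x-\eta\zeta)$. Also, $R$ is a sum of functions of one coordinate, each vanishing on $[-w,w]$ and having a $1/\delta$-Lipschitz derivative. The expected Taylor remainder is thus at most

$$\frac{\eta^2}{2\delta}\Big(\sum_{i\in I(x)}\mathbb E|\zeta^{(i)}|^2+\sum_{i\notin I(x)}\mathbb E\big[|\zeta^{(i)}|^2\mathbf 1\{\eta|\zeta^{(i)}|>w/2\}\big]\Big).$$

By Proposition 2(a), the first sum is at most $2|I(x)|+4\ell$. For the second, use $q_x\le e^\ell$ and $\mathbb E[G^2e^{G^2/4}]<3$ for $G\sim\mathcal N(0,1)$. This bounds it by $3ne^{\ell-w^2/(16\eta^2)}$, which is at most $3/2$ because

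$$w^2/(16\eta^2)=2(r/\eta)^2\log2n\ge\ell+\log2n.$$

This proves the first inequality.

The gradient of $U(\cdot,t)$ is Lipschitz with constant $5\ell+1/\delta\le6/\delta$. Together with (5), this gives the second inequality.

Finally, $i\in I(x_k)$ requires $|a_k^{(i)}|>w/4$ or $|g_k^{(i)}|>w/4$. At most $16|a_k|^2/w^2$ indices satisfy the first condition. Each index satisfies the second with probability at most $2e^{-w^2/(32r^2)}=1/n$. □

**Proposition 5.** *Under Assumption 3 with $c_0$ small enough, $D\le C$.*

**Proof.** At a design step,

$$\Psi_{t_k}(x_{k+1})=\log P_{1-\eta^2}H_{t_k}(x_k-\eta\zeta)+\Delta_{t_{k+1}}(x_{k+1}).$$

Apply Proposition 3 and Lemmas 1 and 3, recalling that $R=0$ in case (a). The first-order terms of the design and penalty steps add up to

$$-\eta\langle u,v\rangle-\eta\langle u,\nabla R\rangle=-\eta|u|^2.$$

Half of this absorbs the term $6\eta^2|u|^2/\delta$. Averaging over the three types gives

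$$\mathbb EU_{k+1}\le\mathbb EU_k-\frac\eta{18}\mathbb E\big(|u_k|^2+z_k^2\big)+\eta^2\Big(4\ell^2+\frac1\delta\Big)+B+\mathbb E\big(\Delta_{t_{k+1}}(x_{k+1})\big)_+.\tag{7}$$

Here $B=0$ in case (a), and $B=C\eta^2(A^2/w^2+\ell)/\delta$ in case (b).

We sum (7) over $k<K$ and bound each error with Lemma 2 and Assumption 3. First,

$$K\eta^2(4\ell^2+1/\delta)\le10\eta\ell^2/\varepsilon^3\le10c_0.$$

In case (b),

$$KB\le\frac{C\eta\ell^{5/2}}{w^2\varepsilon^5}(1+D)\le Cc_0(1+D).$$

The last term of (7) is bounded by Proposition 4, applied to $(g_{k+1},a_{k+1},t_{k+1})$. We treat the three terms of (2) in turn.

*First term.* In case (a) we have $v=u$. By (6) and $|v_K|\le\sqrt{2\ell}$, the sum is at most

$$\frac\eta{2r^2}A\big(\sqrt{K\eta D}+\eta\sqrt{2\ell}\big)\le\frac{C\eta}{r^2\varepsilon^2}(1+D)\le Cc_0(1+D).$$

In case (b), the bound $|v|\le\sqrt{2\ell}$ shows that the sum is at most

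$$\frac{C\eta\sqrt\ell}{r^2\varepsilon^3}(1+D)\le Cc_0(1+D).$$

*Second term.* The sum is at most $C\eta^3(1+D)/(r^4\varepsilon^4)\le Cc_0(1+D)$.

*Third term.* Since $\log(1+|\mathcal T|)\le C\eta^{-1/3}$, the sum is at most

$$\frac{C\eta}{r\varepsilon^2}\Big(\ell+\frac{\sqrt{\ell(1+D)}}\varepsilon+\sqrt\ell\,\eta^{-1/6}\Big).$$

The first two parts are at most $Cc_0(1+D)$, because $\eta\le c_0r\varepsilon^3/\ell^2$. Since $\eta/r\le\varepsilon\sqrt{c_0\eta}$, the last part is at most $C\sqrt{c_0\ell}\,\eta^{1/3}/\varepsilon\le C\sqrt{c_0}$.

Finally, $U_K\ge0$ and $U_0\le\log(3+\delta e^{-1/\delta}/\alpha)\le\log4$. Therefore

$$D/18\le\log4+C\sqrt{c_0}\,(1+D).$$

Fixing $c_0$ so that $C\sqrt{c_0}\le1/36$ completes the proof. □

**Lemma 4.** *For all $x\in\mathbb R^n$ and $t\in[0,2]$, $S(\Pi x)\le C(|u|+|z|+\varepsilon)$.*

**Proof.** Since $S\le1$, we may assume $|u|\le1$ and $|z|\le1/3$. Then $m\le2$ and $|m-1|\le3|z|$. Put $\bar x=\Pi x$ and $\bar m=m(\bar x,t)$. We have

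$$|x-\bar x|=\delta|\nabla R(x)|\le\delta(1+\sqrt{2\ell})\le3\varepsilon/\ell.$$

The function $1+m(\cdot,t)$ is the Gaussian average of a function with values in $[1,e^\ell]$. Proposition 2(b) thus gives $|\bar m-m|\le C\varepsilon$, and in particular $\bar m\le C$. Proposition 2(c) gives $|v(\bar x,t)+\nabla R(x)|\le|u|+15\varepsilon$. Since $\nabla R(x)$ lies in the cone $N_{\mathcal X}(\bar x)$, (5) yields

$$\operatorname{dist}\big(-\nabla P_1H_t(\bar x),N_{\mathcal X}(\bar x)\big)\le C(|u|+\varepsilon).\tag{8}$$

Next, write $Z=Z_{\bar x}$ and $p(s)=\mathbb P(Z>s)/\alpha$, and define

$$t'=\inf\{s\ge t-\delta\ell:\ p(s)\le\bar m\}.$$

Since $p(t)\le\bar m$ and $p$ is right-continuous, $t'\in[t-\delta\ell,t]$ and $p(t')\le\bar m$. If $t'>t-\delta\ell$, then $\mathbb P(Z\ge t')/\alpha\ge\bar m$, so $1-\bar m\in\partial_t\rho(\bar x,t')$. If $t'=t-\delta\ell$, then $\bar m\le p(t')+e^{-\ell}/\alpha\le p(t')+\varepsilon$. In both cases,

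$$\operatorname{dist}(0,\partial_t\rho(\bar x,t'))\le|\bar m-1|+\varepsilon\le3|z|+C\varepsilon.\tag{9}$$

It remains to compare the gradients. Let $V=\max\{\mathbf 1\{Z>t'\},h'(Z-t)\}$. Then $0\le V\le1$ and $\mathbb EV\le2\alpha\bar m$. Considering the cases $Z\le t'$, $t'<Z\le t$ and $Z>t$ shows that

$$|h(Z-t)-(Z-t')_+|\le\delta\ell V.$$

For a unit vector $e$, splitting at $|\langle e,\xi\rangle|=\sqrt{2\ell}$ gives $\mathbb E[V|\langle e,\xi\rangle|]\le\sqrt{2\ell}\,\mathbb EV+\exp(-\ell)$. Therefore

$$|\nabla P_1H_t(\bar x)-\nabla_x\rho(\bar x,t')|\le\delta\ell\big(2\bar m\sqrt{2\ell}+1\big)\le C\varepsilon.$$

Combining this with (8) and (9) proves the lemma. □

The main result can now be stated.

**Theorem 1.** *Let Assumptions 1 to 3 hold, with $\eta$ the largest admissible reciprocal of an integer. Then the output of Algorithm 1 satisfies*

$$\mathbb ES(\hat x)^2\le C\varepsilon^2,\qquad\mathbb E|\hat x|^2\le2r^2n+C/\varepsilon^2.$$

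*The expected number of evaluations is at most*

$$\frac C\alpha\Big(\frac1{r^2\varepsilon^4}+\frac{\ell^2}{r\varepsilon^5}\Big)\ \text{ in case (a)},\qquad\frac{C\ell^3}{\alpha w^2}\Big(\frac1{\varepsilon^7}+\frac{\log2n}{\varepsilon^5}\Big)\ \text{ in case (b)}.$$

*Moreover, let $\hat x_j$ be the output of a run with $\varepsilon=2^{-j}$. With probability one, $S(\hat x_j)\to0$ and every limit point $x^*$ of $(\hat x_j)$ satisfies $S(x^*)=0$.*

**Proof.** By Lemma 4 and Proposition 5,

$$\mathbb ES(\hat x)^2\le C\big(D/(K\eta)+\varepsilon^2\big)\le C\varepsilon^2.$$

Since $|\Pi x|\le|x|$, Lemma 2 gives the bound on $\mathbb E|\hat x|^2$. The evaluation counts follow from (4) and the value of $\eta$. Finally, $\mathbb E\sum_jS(\hat x_j)^2<\infty$, so $S(\hat x_j)\to0$ almost surely. The claim on limit points follows from the lower semicontinuity of $S$. □

Taking $r=1$ in case (a) and dividing $\varepsilon$ by a constant gives the bound $O(\ell^2\alpha^{-1}\varepsilon^{-5})$ of the introduction.

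**Remark 1.** In [2] the noise is truncated, say to $[-b,b]^n$. The resulting objective $\rho^b$ need not be differentiable in $x$. For $n=1$, $f(y)=\mathbf 1\{y>0\}$ and $t=0$, it has corners at $x=\pm b$. This is why Assumption 1 uses the full Gaussian law.

The residual bound nevertheless transfers when $b^2\ge4\ell+2\log n$. The two noise laws then differ in total variation by $\pi_b\le2ne^{-b^2/2}\le2e^{-2\ell}$. The derivative of the difference of their densities in a unit direction is a signed measure. Its total mass is at most $2\pi_b$ inside the cube, $\sqrt{\pi_b}$ outside, and $2\sqrt n\,e^{-b^2/2}$ on the faces. The sum is at most $Ce^{-\ell}\le C\alpha\varepsilon$.

Hence, for $t\in[0,1]$, the function $\rho^b-\rho$ is $C\varepsilon$-Lipschitz in $x$, and the endpoints in (1) move by at most $\varepsilon$. The residual of $\rho^b$, defined with the Clarke subdifferential in $x$, is therefore at most $S+C\varepsilon$. No claim is made for fixed $b$ as $\varepsilon\to0$.

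## 5 A lower bound on the number of evaluations

This section shows that the first term in case (a) of Theorem 1 is necessary. Let $\mathcal X=\mathbb R^n$. Define $N^*$ as the least budget with which some adaptive randomized algorithm returns, for every admissible $f$ and with probability at least $3/4$, a point satisfying

$$|\hat x|\le r\sqrt n\qquad\text{and}\qquad S(\hat x)\le\varepsilon.$$

If no budget suffices, set $N^*=\infty$. The proof uses the integration by parts behind the van Trees inequality [7].

**Theorem 2.** *Let $\alpha,r\in(0,1]$, $0<\varepsilon\le1/200$ and $n\ge4\log(1/\varepsilon)$. Then*

$$N^*\ge\frac1{4\cdot40^4\,\alpha r^2\varepsilon^4}.$$

*If in addition $r\le\varepsilon/\ell^2$ and $n\ge C/(r\varepsilon)^2$, then $N^*=\Theta(\alpha^{-1}r^{-2}\varepsilon^{-4})$, with universal constants.*

**Proof.** Let $\kappa=40\varepsilon\le1/5$, and draw $\theta\sim\mathcal N(0,I/n)$. With $\xi_p$ uniform on $[0,1]$, define

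$$f_\theta(y,\xi_p)=\mathbf 1\{\xi_p\le p_\theta(y)\},\qquad p_\theta(y)=\frac\alpha8\Big(2+\sin(\kappa\langle\theta,y\rangle)\,\mathbf 1\{|y|\le3\sqrt n\}\Big).$$

*A successful output is correlated with $\theta$.* The variable $Z_x$ is Bernoulli with mean $P_1p_\theta(x)\le3\alpha/8$. For $t\in(0,1]$, the interval in (1) lies in $[5/8,1]$. By Proposition 1,

$$S(x)\ge\min\{5/8,\ |\nabla P_1p_\theta(x)|/\alpha\}.$$

Suppose that $|x|\le\sqrt n$, $|\theta|\in[1/2,2]$ and $\kappa|\langle\theta,x\rangle|\le1$. Take the component of the gradient along $\theta$. The effect of the cutoff is bounded by the Cauchy–Schwarz inequality and $\mathbb P(|\xi|>2\sqrt n)\le e^{-n/2}$. This gives

$$\frac8\alpha|\nabla P_1p_\theta(x)|\ge\kappa|\theta|e^{-\kappa^2|\theta|^2/2}\cos(\kappa\langle\theta,x\rangle)-e^{-n/4}\ge(20e^{-0.08}\cos1-1)\,\varepsilon>8\varepsilon.$$

Success therefore requires $|\theta|\notin[1/2,2]$ or $\kappa|\langle\theta,\hat x\rangle|>1$. By Chebyshev's inequality for $|\theta|^2$, the first event has probability at most $32/(9n)\le0.17$.

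*Correlation requires evaluations.* Consider a successful algorithm with budget $N$. We may assume that it makes exactly $N$ evaluations and replaces any output outside the ball by $0$. Given its random seed, let $L_\theta$ be the likelihood of the $N$ binary answers, and let $\Sigma=\nabla_\theta\log L_\theta$.

Given $\theta$, the vector $\Sigma$ is a sum of $N$ martingale differences. The one associated with a query $y$ has conditional second moment

$$\frac{|\nabla_\theta p_\theta(y)|^2}{p_\theta(y)(1-p_\theta(y))}\le\frac{(\alpha/8)^2\,9\kappa^2n}{(\alpha/8)(5/8)}\le2\alpha\kappa^2n.$$

Thus $\mathbb E|\Sigma|^2\le2N\alpha\kappa^2n$.

Once the seed and the answers are fixed, $\hat x$ does not depend on $\theta$. Apply Gaussian integration by parts in the direction $\hat x$ to $\theta\mapsto\langle\theta,\hat x\rangle L_\theta$. Sum over the answers and average over the seed. With $M=\mathbb E\langle\theta,\hat x\rangle^2$, this gives

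$$nM=\mathbb E|\hat x|^2+\mathbb E\big[\langle\theta,\hat x\rangle\langle\hat x,\Sigma\rangle\big]\le r^2n+nr\kappa\sqrt{2N\alpha M}.$$

Hence $M\le2r^2+2N\alpha r^2\kappa^2$. By Markov's inequality,

$$\tfrac34\le0.17+\kappa^2M\le\tfrac14+2N\alpha r^2\kappa^4,$$

which is the lower bound.

*Matching upper bound.* Run Algorithm 1 under Assumption 3(a), with spread $r/10$ and accuracy $\varepsilon/C_1$ for a large universal constant $C_1$. Stop it if it exceeds twelve times the bound on its expected cost. If $n\ge C/(r\varepsilon)^2$, then Theorem 1 and Markov's inequality bound by $1/12$ the probability of each possible failure: early stopping, $S(\hat x)>\varepsilon$, and $|\hat x|>r\sqrt n$. For $r\le\varepsilon/\ell^2$, the budget is $O(\alpha^{-1}r^{-2}\varepsilon^{-4})$. □

## 6 Concluding remarks

For a bounded measurable blackbox with Gaussian noise on its variables, an approximate stationary point of the CVaR can be found on $\mathbb R^n$ with a number of evaluations that does not depend on $n$. On a box containing a cube of fixed side, the dependence is at most logarithmic. The reason is that the contracted iterates stay within mean square distance $O(\varepsilon^{-2})$ of a Gaussian vector, so that most of each random step can be exchanged with the noise already in the problem.

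As in Theorem 1 of [2], the guarantee is stationarity. It does not assert that the output is a local minimizer or that it improves on the nominal design. The powers of $1/\varepsilon$ make the bounds most relevant in high dimension, and the method has not been tested numerically.

Three questions remain open. For $r>\varepsilon/\ell^2$, the upper and lower bounds differ by a factor of order $r\ell^2/\varepsilon$. The rate on a box is not known to be optimal. It is also unknown to us which non-Gaussian noise laws allow bounds independent of the dimension.

## References

[1] Andrieu, C., Chopin, N., Fincato, E., Gerber, M.: Convergence of a class of gradient-free optimisation schemes when the objective function is noisy, irregular, or both. arXiv:2512.03225 (2025)

[2] Audet, C., Bigeon, J., Couderc, R., Kokkolaras, M.: Risk-adverse optimization by Conditional Value-at-Risk and stochastic approximation. Les Cahiers du GERAD G–2022–04 (2022)

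[3] Audet, C., Bigeon, J., Couderc, R., Kokkolaras, M.: Risk averse constrained blackbox optimization under mixed aleatory/epistemic uncertainties. Preprint (2023)

[4] Cotter, S.L., Roberts, G.O., Stuart, A.M., White, D.: MCMC methods for functions: modifying old algorithms to make them faster. Statistical Science 28(3), 424–446 (2013)

[5] De, A., Mossel, E., Neeman, J.: Is your function low-dimensional? arXiv:1806.10057 (2018)

[6] Ghadimi, S., Lan, G.: Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM Journal on Optimization 23(4), 2341–2368 (2013)

[7] Gill, R.D., Levit, B.Y.: Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1, 59–79 (1995)

[8] Kornowski, G., Shamir, O.: An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. Journal of Machine Learning Research 25 (2024)

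[9] Kouri, D.P., Surowiec, T.M.: Risk-averse PDE-constrained optimization using the conditional value-at-risk. SIAM Journal on Optimization 26(1), 365–396 (2016)

[10] Malladi, S., et al.: Fine-tuning language models with just forward passes. In: Advances in Neural Information Processing Systems (2023)

[11] McAllester, D.: PAC-Bayesian model averaging. In: Conference on Computational Learning Theory (1999)

[12] Miasojedow, B., Zakrzewski, K.: Stochastic mollified gradient descent: zeroth-order optimization of Borel measurable objectives. arXiv:2612.07387 (2026)

[13] Nelson, E.: The free Markoff field. Journal of Functional Analysis 12, 211–227 (1973)

[14] Nesterov, Y., Spokoiny, V.: Random gradient-free minimization of convex functions. Foundations of Computational Mathematics 17, 527–566 (2017)

[15] Peng, Y., Tang, Z., Jia, W.: Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550 (2026)

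[16] Pisier, G.: Probabilistic methods in the geometry of Banach spaces. In: Lecture Notes in Mathematics, vol. 1206, pp. 167–241. Springer (1986)

[17] Rockafellar, R.T., Uryasev, S.: Optimization of conditional value-at-risk. Journal of Risk 2(3), 21–41 (2000)

[18] Soma, T., Yoshida, Y.: Statistical learning with conditional value at risk. arXiv:2002.05826 (2020)

[19] Talagrand, M.: Transportation cost for Gaussian and other product measures. Geometric and Functional Analysis 6, 587–600 (1996)

[20] Villani, C.: Optimal Transport: Old and New. Springer (2009)

[21] Wang, S., Huang, K., Xu, L., Johansson, K.H.: Distributed risk-averse optimization via CVaR. arXiv:2609.04460 (2026)

[22] Xia, Y., Yuan, X.T.: On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652 (2026)

[23] Yue, P., Yang, L., Fang, C., Lin, Z.: Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753 (2023)
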